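\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}

\title{Sharp Limits on the Worst-Case Precision of Area Under the Curve
Estimation for Recurrent Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun et al.\ (2024) showed that covariate adjustment lowers the variance of the
estimated treatment difference in the area under the curve (AUC) of the mean
cumulative function. We determine how much further any estimator can lower the
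worst-case asymptotic variance when moments of the event count are bounded by a
nondecreasing function of time and the dependence among events and death is
arbitrary. We assume simple or stratified randomization, bounded covariates with
the same AUC slope in both arms, and independent censoring whose survival function
is continuous and vanishes no faster than linearly at the end of the window. Under
a bound on the second moment, the possible improvement is at most a factor of $4$.
It is at most $4/3$ when accrual is uniform and the window ends at the longest
follow-up. Both constants are sharp. Under separate bounds on the explained and
residual variances, in ratio $\gamma$, we find the exact minimax variance and an
estimator that attains it. The sharp factor is then $16(1+\gamma)$.
\end{abstract}

\noindent\textbf{Keywords:} Area Under the Curve; Covariate Adjustment; Hardy's
Inequality; Minimax Lower Bound; Recurrent Events

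\section{Introduction}

Trials in heart failure, asthma and other chronic diseases often record every
hospitalization or exacerbation. The area under the curve (AUC) of the mean
cumulative function (MCF) summarizes such data without a proportional rates model
(Claggett et al., 2022). It is usually estimated by integrating the estimator of
Ghosh and Lin (2000). Building on Ye et al.\ (2024), Sun et al.\ (2024) regressed the
influence function of this estimator on baseline covariates and obtained a
guaranteed reduction in asymptotic variance. Their comparison is with the unadjusted
analysis, so it leaves open what another method could achieve. They also named
sample size calculation as a topic for future work.

Further gains are known to exist, because the covariates and event history of a
censored subject predict the events that were missed (Robins and Rotnitzky, 1992).
Efficient influence functions and augmented estimators for the MCF are given by
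Cortese and Scheike (2022), Baer et al.\ (2023), Rytgaard and van der Laan (2024) and
Genetti et al.\ (2025). Cortese and Scheike (2026) extend them to regression. These
efficiency bounds involve the regression of future events on the whole past. They
can be evaluated only after the dependence among events and death has been specified.
Sample size formulas for recurrent events likewise tend to fix a frailty model
(Matsui, 2005; Tang and Fitzpatrick, 2019; see the review in Zhang and Hattori, 2026).

At the planning stage, an investigator may know how variable the count is at each
time and know little about dependence. We therefore bound only pointwise moments and
ask what precision can be guaranteed. Theorem~\ref{t:four} shows that, under a second
moment bound and the conditions of Section~\ref{s:data}, no estimator improves on the
worst-case variance of Sun et al.\ by more than a sharp factor of $4$.
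Theorem~\ref{t:exact} gives the exact minimax variance under bounds on the explained
and residual variances. Theorem~\ref{t:ratio} gives the sharp distance of their
estimator from that value. The lower bounds cover all estimators, including the
history-based ones above. To our knowledge, neither the minimax variance nor these
comparisons were previously available for the AUC.

The closest mathematical precedents lie outside survival analysis. Cohen (2014)
studied nonnegative unbiased estimation from one coarsened record with known
coarsening probabilities. For our data, her $L^*$ estimator is the
inverse-probability-weighted area of one subject. She proved that its second moment
is within a sharp factor of $4$ of the best in that class, which is described by a
convex hull (Cohen and Kaplan, 2013). Inequality \eqref{e:cohen} below is a version of
her bound. Augmented estimators lie outside her class, and covering all estimators
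requires the construction of least favorable counting processes. Beatson and Adams
(2019) considered adversarial correlation among the increments of a randomly truncated
sum, within a family of linear unbiased estimators. We also use the method of hardest
one-dimensional subproblems (Donoho and Liu, 1989) and the level function of Halperin
(1953).

Section~\ref{s:auc} states the results, Section~\ref{s:ex} evaluates them for uniform
accrual, and Section~\ref{s:disc} discusses their scope. Proofs are in the
Supplementary Materials.

\section{Area Under the Mean Cumulative Function}\label{s:auc}

\subsection{Data and estimand}\label{s:data}

For arm $j=0,1$, let $D_j$ be the death time and $N_j^*(t)$ the number of events by
time $t$. The count starts at zero and is constant after $D_j$. The survival function
of $D_j$ is continuous and positive on $[0,\tau]$. With baseline covariates $X$, the
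$n$ subjects are independent draws from a law $P$ of $(X,N_0^*,D_0,N_1^*,D_1)$. The
estimand is
\[
\Delta=U_1-U_0,\qquad U_j=\int_0^\tau\mu_j(t)\,dt,\qquad \mu_j(t)=\E N_j^*(t).
\]
For subject $i$ we observe $X_i$, the assignment $I_i$, the potential follow-up
$C_i\in(0,\tau]$, and the events and vital status up to $C_i$. The observed count is
$N_i(t)=N^*_{I_i,i}(t\wedge C_i)$. Two conditions hold throughout.

\begin{itemize}
\item[(C1)] The $C_i$ are i.i.d.\ and independent of everything else. The function
$G(t)=\PP(C\ge t)$ is continuous on $[0,\tau]$, and $G(t)\ge g_0(\tau-t)$ for some
$g_0>0$.
\item[(C2)] $X$ has a fixed bounded distribution, standardized to mean zero and
identity covariance. The assignments $I_1,I_2,\dots$ depend on the subjects' data only
through strata $Z_i$. There are finitely many strata, each of positive probability,
and their indicators are affine functions of $X_i$. For some $\pi_1=1-\pi_0\in(0,1)$
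and every $z$,
$\E\{\sum_{i\le n}(I_i-\pi_1)\I(Z_i=z)\}^4=O(n^2)$.
\end{itemize}

Condition (C1) allows any continuous $G$ with $G(\tau)>0$. It also allows
\emph{uniform accrual}, by which we mean that $C$ is uniform on $(\tau-a,\tau)$ for
some $0<a\le\tau$. Condition (C2) covers simple randomization, and stratified permuted
blocks with the strata included among the covariates. If $C_i$ is not recorded after
a death, it can be drawn from $G$ conditionally on exceeding the death time. Since $G$
is fixed in each minimax problem, the results are unchanged.

\subsection{Limits of Covariate Adjustment}

\subsubsection{Preparation}

Project the count linearly on the covariates:
\[
N_j^*(t)=\mu_j(t)+b_j(t)^TX+\varepsilon_j(t),\qquad
b_j(t)=\Cov\{X,N_j^*(t)\},\qquad \beta_j=\int_0^\tau b_j(t)\,dt .
\]
Let $\psi_j$ be the influence function of the Ghosh--Lin AUC estimator in arm $j$. The
asymptotic variance that Sun et al.\ (2024, Supplement A) give for their adjusted
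estimator of $\Delta$ is
\begin{equation}\label{e:VCL}
V_{CL}(P)=\frac{\E\psi_1^2}{\pi_1}+\frac{\E\psi_0^2}{\pi_0}
-\frac{|\pi_0\beta_1+\pi_1\beta_0|^2}{\pi_0\pi_1}.
\end{equation}
We take this formula as the benchmark and do not reprove their limit theorem.

Fix a bounded, nondecreasing, right-continuous \emph{envelope} $\sigma\ge0$ on
$[0,\tau]$ with $\int\sigma>0$, and a number $\gamma\ge0$. We consider two classes of
laws, with the inequalities holding for all $t$ and both arms:
\begin{align*}
\cM(\sigma)&=\{P:\ \E N_j^*(t)^2\le\sigma(t)^2,\ \beta_0=\beta_1\},\\
\cR(\sigma,\gamma)&=\{P:\ \E\varepsilon_j(t)^2\le\sigma(t)^2,\
|b_j(t)|^2\le\gamma\sigma(t)^2,\ \beta_0=\beta_1\}.
\end{align*}
Equal slopes hold, for example, when treatment has no effect. If the covariates are
expected to explain a fraction $R^2$ of the variance, then $\gamma=R^2/(1-R^2)$. Note
that $\cM(\sigma)\subset\cR(\sigma,1)$.

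For either class $\mathcal C$, let $\mathcal C_M$ consist of its members with
$N_0^*(\tau),N_1^*(\tau)\le M$. Define
\[
\bar V(\mathcal C)=\sup_{P\in\mathcal C}V_{CL}(P),\qquad
V^*(\mathcal C)=\lim_{M\to\infty}\liminf_{n\to\infty}\inf_{\hat\Delta}
\sup_{P\in\mathcal C_M}n\,\E_P(\hat\Delta-\Delta)^2,
\]
where the infimum is over all estimators. The \emph{improvement factor} is
$\cF(\mathcal C)=\bar V(\mathcal C)/V^*(\mathcal C)$. It compares the sample size
needed to guarantee a given precision under \eqref{e:VCL} with the smallest sample
size that any method needs.

\subsubsection{Bounded Second Moments}

\begin{theorem}\label{t:four}
Assume (C1) and (C2). For every envelope $\sigma$:
\begin{itemize}
\item[(a)] $\cF\{\cM(\sigma)\}\le4$;
\item[(b)] $\cF\{\cM(\sigma)\}\le4/3$ under uniform accrual;
\item[(c)] $\cF\{\cM(\sigma)\}\le1$ if $(\tau-t)/G(t)$ is nondecreasing on $[0,\tau)$.
\end{itemize}
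The constants in (a) and (b) are the suprema over the permitted $(\tau,G,\sigma)$.
\end{theorem}

Part (c) applies when enrollment is uniform until the trial closes, with or without
independent dropout. No worst-case improvement is then possible. For part (a), we turn
an arbitrary event process into a one-parameter family that obeys the same envelope
and is at least a quarter as hard for every estimator. The construction uses the fact
that counts never decrease.

\subsubsection{Bounded Explained and Residual Variances}

Let $K(t)=\int_t^\tau\sigma(u)\,du$. Let $\Phi$ be the least concave majorant on
$[0,1]$ of the origin and the points $(G(t),K(t))$, $0\le t\le\tau$. Put
\[
\cV(\sigma,G)=\int_0^1\Phi'(p)^2\,dp .
\]
The following estimator uses a sample version of $\Phi$ to divide the window among the
subjects. Those with longer follow-up receive later intervals.

\begin{enumerate}
\item Set aside the first $\lceil\sqrt n\rceil$ subjects. Among those in arm $j$ with
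$C_i\ge t$, compute the least squares slope of $N_i(t)$ on $X_i$, or zero if it is
undefined. Let $\hat b_j(t)$ be its projection on the ball of radius
$\sqrt\gamma\,\sigma(t)$ about the origin.
\item Order the remaining $m$ subjects of arm $j$ so that
$C_{(1)}\ge\dots\ge C_{(m)}$, breaking ties at random, and put $C_{(m+1)}=0$. Let
$\hat\Phi$ be the least concave majorant of the origin and the points
$(k/m,K(C_{(k+1)}))$, $1\le k\le m$.
\item Put $t_0=\tau$, $t_k=\min\{t:K(t)\le\hat\Phi(k/m)\}$ and $J_k=(t_k,t_{k-1}]$.
With $\bar X$ the overall covariate mean, let
\[
\tilde U_j=\sum_{k=1}^m\int_{J_k}\bigl\{N_{(k)}(t)-\hat b_j(t)^T(X_{(k)}-\bar X)\bigr\}dt,
\qquad \tilde\Delta=\tilde U_1-\tilde U_0 .
\]
\end{enumerate}

\begin{theorem}\label{t:exact}
Assume (C1) and (C2). For every envelope $\sigma$ and every $\gamma\ge0$,
\[
V^*\{\cR(\sigma,\gamma)\}=\frac{\cV(\sigma,G)}{\pi_0\pi_1}.
\]
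For every $M$, $\limsup_n\sup_{P\in\cR(\sigma,\gamma)_M}n\,\E_P(\tilde\Delta-\Delta)^2$
is at most this value.
\end{theorem}

Thus the minimax variance depends on the residual envelope alone. It is attained
without any regression on event histories.

\begin{theorem}\label{t:ratio}
Assume (C1) and (C2). For every envelope $\sigma$, the factor
$\cF\{\cR(\sigma,\gamma)\}$ is at most
\begin{itemize}
\item[(a)] $16(1+\gamma)$ in general;
\item[(b)] $4(1+\gamma)$ if $G$ is concave;
\item[(c)] $\kappa(\gamma)=\bigl(2+\gamma+2\sqrt{1+\gamma+\gamma^2}\bigr)/3$ under
uniform accrual.
\end{itemize}
For every $\gamma\ge0$, each constant is the supremum over the permitted
$(\tau,G,\sigma)$.
\end{theorem}

The dependence on $\gamma$ has a simple source. The adjustment in \eqref{e:VCL} removes
the part of the complete-data variance that $X$ explains linearly. It leaves the
variance due to censoring unchanged, although $X$ explains part of that too.

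\section{Design Examples}\label{s:ex}

\subsection{Uniform Accrual}

Under uniform accrual, write $f=a\sigma(C)$ and $A=\int_0^{\tau-a}\sigma$. Let $c$ solve
$\E(c-f)_+=A$, with $c=0$ if $A=0$.

\begin{proposition}\label{p:unif}
Under (C2) and uniform accrual,
\[
\pi_0\pi_1\bar V\{\cM(\sigma)\}=\E(A+f)^2,\qquad
\pi_0\pi_1V^*\{\cM(\sigma)\}=\cV(\sigma,G)=\E\max(f,c)^2 .
\]
If $\tau=2$, $a=1$ and $\sigma(t)/t$ is nonincreasing, then
$\cF\{\cM(\sigma)\}\le49/48$, with equality for $\sigma(t)=t$.
\end{proposition}

The design $\tau=2$, $a=1$ is the one simulated by Sun et al. The last condition holds
whenever $\sigma^2$ is the second moment function of a mixed Poisson process with a rate
that is constant in time. Table~\ref{tab} evaluates the formulas for three envelopes.

\begin{table}[h]
\centering
\caption{Worst-case variances over $\cM(\sigma)$, multiplied by $\pi_0\pi_1$, for
$\tau=2$ and $C$ uniform on $(1,2)$. Entries come from Proposition~\ref{p:unif}.}
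\label{tab}
\begin{tabular}{cccc}
\toprule
$\sigma(t)^2$ & Minimax & Sun et al. & Improvement factor\\
\midrule
$t$   & 3.556 & 3.570 & 1.004\\
$t^2$ & 4.000 & 4.083 & 1.021\\
$t^4$ & 7.413 & 7.867 & 1.061\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Practical Implications}

By Theorem~\ref{t:exact}, about $\cV(\sigma,G)/(\pi_0\pi_1s^2)$ subjects are necessary
and sufficient to guarantee a small root mean squared error $s$ over
$\cR(\sigma,\gamma)$, in the asymptotic sense above. This number is proportional to the
scale of $\sigma^2$. Covariates that remove a fraction $R^2$ of the variance at every
time therefore save the same fraction of the sample.

By Jensen's inequality, $\cV\ge K(0)^2$, which is the value without censoring. Equality
holds if and only if $G(t)\ge K(t)/K(0)$ for all $t$. This condition identifies exactly
the follow-up patterns that cost no minimax precision over $\cR(\sigma,\gamma)$.

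\section{Discussion}\label{s:disc}

Under a second moment envelope, the method of Sun et al.\ is within a universal
constant of the best possible guarantee, and in the examples of Table~\ref{tab} it is
within about six percent. Under separate variance envelopes, the largest possible
improvement grows linearly in $\gamma$, so strong covariates can leave much more room.

The results have limitations. They compare worst cases, and they do not bound the gain
from history-based augmentation at a particular law. For the same reason,
$\tilde\Delta$ need not beat the estimator of Sun et al.\ at a particular law. Our least
favorable laws contain rare clusters of events. In $\cR(\sigma,\gamma)$, where the mean
is unrestricted, they may also have a high background rate. We determine
$V^*\{\cM(\sigma)\}$ exactly only under uniform accrual. Its value for general $G$, the
effect of also prescribing the MCF, and the corresponding problem for the ratio of AUCs
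are not settled here.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Baer, B. R., Bui, T., Mork, D., Strawderman, R. L. and Ertefaie, A. (2023). Causal
inference for the expected number of recurrent events in the presence of a terminal
event. arXiv:2306.16571.

Beatson, A. and Adams, R. P. (2019). Efficient optimization of loops and limits with
randomized telescoping sums. \emph{ICML}; arXiv:1905.07006.

Claggett, B. L. et al.\ (2022). Quantifying treatment effects in trials with multiple
event-time outcomes. \emph{NEJM Evidence} 1.

Cohen, E. (2014). Estimation for monotone sampling: competitiveness and customization.
\emph{PODC}; arXiv:1212.0243.

Cohen, E. and Kaplan, H. (2013). What you can do with coordinated samples.
\emph{RANDOM}; arXiv:1206.5637.

Cortese, G. and Scheike, T. H. (2022). Efficient estimation of the marginal mean of
recurrent events. \emph{J. R. Stat. Soc. C} 71.

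Cortese, G. and Scheike, T. H. (2026). Efficient estimation of regression models for
recurrent events in presence of terminal events. arXiv:2611.06431.

Donoho, D. L. and Liu, R. C. (1989). Hardest one-dimensional subproblems. Technical
Report 178, Department of Statistics, University of California, Berkeley.

Genetti, L. et al.\ (2025). Efficient estimation of the marginal mean of recurrent
events in randomized controlled trials. \emph{Stat. Methods Med. Res.}

Ghosh, D. and Lin, D. Y. (2000). Nonparametric analysis of recurrent events and death.
\emph{Biometrics} 56.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a
Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.

Halperin, I. (1953). Function spaces. \emph{Canad. J. Math.} 5.

Matsui, S. (2005). Sample size calculations for comparative clinical trials with
over-dispersed Poisson process data. \emph{Stat. Med.} 24.

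Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for
dependent censoring using surrogate markers. In \emph{AIDS Epidemiology}. Birkh\"auser.

Rytgaard, H. C. W. and van der Laan, M. J. (2024). Nonparametric efficient causal
estimation of the intervention-specific expected number of recurrent events with
continuous-time targeted maximum likelihood and highly adaptive lasso estimation.
arXiv:2404.01736.

Sun, J., Wang, T., Yi, Y., Ye, T., Shao, J. and Du, Y. (2024). Improve the precision of
area under the curve estimation for recurrent events through covariate adjustment.
arXiv:2410.24163.

Tang, Y. and Fitzpatrick, R. (2019). Sample size calculation for the Andersen--Gill
model comparing rates of recurrent events. \emph{Stat. Med.} 38.

Ye, T., Shao, J. and Yi, Y. (2024). Covariate-adjusted log-rank test: guaranteed
efficiency gain and universal applicability. \emph{Biometrika} 111.

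Zhang, J. and Hattori, S. (2026). Event-driven type design for clinical trials with
recurrent events. arXiv:2602.07482.

\endgroup

\clearpage
\appendix
\begin{center}\Large Supplementary Materials\end{center}

Sections A--C contain three lemmas. Theorem~\ref{t:four} is proved last, because its
sharpness uses the other two theorems. Throughout, $w(t)=\tau-t$ and
$\ell=w/G\le1/g_0$. We may write $C=G^{-1}(\xi)$, where $\xi$ is uniform on $(0,1)$ and
$G^{-1}(p)=\max\{t:G(t)\ge p\}$. Then $G(C)=\xi$ whenever $C<\tau$. We use Hardy's
inequality in the following form. If $g$ is bounded and $F(p)=\int_0^pg$, integration by
parts gives
\begin{equation}\label{e:hardy}
\int_0^1\frac{F(p)^2}{p^2}\,dp+2F(1)^2
=4\int_0^1g^2-\int_0^1\Bigl\{2g(p)-\frac{F(p)}p\Bigr\}^2dp\le4\int_0^1g^2 .
\end{equation}

\section{Variance of the Covariate-Adjusted Estimator}

For a measurable function $g$ with $|g|=O(w)$, put
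$T_g(t)=g(t)/G(t)-\int_0^tg\,d(1/G)$. Then $T_g(C)$ is the integral of $g/G$ against the
censoring martingale, so
\begin{equation}\label{e:iso}
\E T_g(C)=0,\qquad \E T_g(C)^2=\int_0^\tau g^2\,d(1/G).
\end{equation}
The integral is finite because $\int w^2d(1/G)\le g_0^{-2}$.

For a bounded measurable path $x$, define $K_x(t)=\int_t^\tau x$, $\rho_x=K_x-wx$ and
\begin{equation}\label{e:L}
\cL_x(t)=K_x(0)-T_{\rho_x}(t)=\ell(t)x(t)-\int_0^tx\,d\ell .
\end{equation}
The second form follows from $d\ell=-dt/G+w\,d(1/G)$ and integration by parts. For a
counting path, $\cL_x(t)=\int_{(0,t]}\ell\,dx$ and $\rho_x(t)=\int_{(t,\tau]}w\,dx$. By
\eqref{e:iso},
\[
Q_0(x):=\Var\cL_x(C)=\int_0^\tau\rho_x^2\,d(1/G),\qquad
Q(x):=\E\cL_x(C)^2=K_x(0)^2+Q_0(x).
\]
Thus $Q^{1/2}$ and $Q_0^{1/2}$ are seminorms, bounded by a multiple of the supremum norm.

We smooth paths by $x^\delta(t)=\delta^{-1}\int_{(t-\delta)_+}^tx$. The result is
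Lipschitz and starts at zero, and $|x|\le\sigma$ implies $|x^\delta|\le\sigma$. If $x$ has
countably many discontinuities, then $Q(x^\delta-x)\to0$ as $\delta\to0$, by dominated
convergence.

The next lemma rests on the standard inverse probability representation of the
Ghosh--Lin estimator (Robins and Rotnitzky, 1992; Cortese and Scheike, 2022). We drop
the arm index.

\begin{lemma}\label{l:var}
We have $\Cov(X,\psi)=\beta$ and $\E\psi^2\le\E Q(N^*-\mu)\le\E Q(N^*)$. The first
inequality is an equality if there are no deaths. If $\ell$ is nonincreasing and a random
path satisfies $\E x(t)^2\le\sigma(t)^2$ for all $t$, then $\E Q(x)\le Q(\sigma)$.
\end{lemma}

\begin{proof}
Let $S$, $A^D$ and $N^D$ be the survival function, cumulative hazard and counting process
of death. Put $dR=d\mu/S$, $r(t)=\E\rho_{N^*}(t)/S(t)$ and
$\Gamma(t)=\rho_{N^*}(t)-r(t)\I(D>t)$. Since $dr=-w\,dR+r\,dA^D$,
\[
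-d\Gamma=w\{dN^*-\I(D\ge t)\,dR\}-r\{dN^D-\I(D\ge t)\,dA^D\}.
\]
The influence function in Sun et al.\ (2024, Section 2.2.1) is the integral of the right
side against $\I(C\ge t)/G(t)$. Hence $\psi=\Gamma(0)-T_\Gamma(C)$, where
$\Gamma(0)=K_{N^*}(0)-U$. Apply \eqref{e:iso} given $(X,N^*,D)$. This gives
$\Cov(X,\psi)=\beta$ and
\[
\E\psi^2=\Var K_{N^*}(0)+\int_0^\tau\E\Gamma(t)^2\,d(1/G).
\]
Now $r(t)\I(D>t)$ is the conditional mean of $\rho_{N^*}(t)$ given $\I(D>t)$. Therefore
$\E\Gamma(t)^2\le\Var\rho_{N^*}(t)$, with equality if there are no deaths. Also
$\E Q(N^*-\mu)=\E Q(N^*)-Q(\mu)$. Finally, if $\ell$ is nonincreasing, \eqref{e:L}
integrates $x$ against a positive measure. Minkowski's inequality gives
$\E\cL_x(t)^2\le\cL_\sigma(t)^2$ for each $t$.
\end{proof}

Under uniform accrual $\ell=\max(w,a)$, so
\begin{equation}\label{e:Lunif}
\cL_x(C)=a\,x(C)+\int_0^{\tau-a}x,\qquad Q(\sigma)=\E(A+f)^2 .
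\end{equation}

\section{Properties of the Concave Majorant}

Put $\bar\varphi=\sigma(\tau)/g_0$. Since $K\le\bar\varphi G$ and $K\le K(0)$, we have
$\Phi(0)=0$, $\Phi(1)=K(0)$ and $0\le\varphi:=\Phi'\le\bar\varphi$. Part (i) below is a
form of the duality for level functions (Halperin, 1953).

\begin{lemma}\label{l:dual}
(i) Over bounded, nondecreasing, right-continuous $h\ge0$,
\[
\cV=\max_h\Bigl\{2\int_0^\tau\sigma h-\E h(C)^2\Bigr\}
=\max_{h:\,\E h(C)^2>0}\frac{(\int_0^\tau\sigma h)^2}{\E h(C)^2}.
\]
In particular, $\cV^{1/2}$ is monotone, subadditive and homogeneous in $\sigma$.

(ii) If $K\le\Psi\circ G$ with $\Psi$ continuous, concave and nondecreasing and
$\Psi(0)=0$, then $\cV\le\int_0^1\Psi'^2$.

(iii) Under uniform accrual, $\cV=\E\max(f,c)^2$. A maximizer in (i) is $h_*=c$ on
$[0,\tau-a)$ and $h_*=\max(a\sigma,c)$ on $[\tau-a,\tau]$.
\end{lemma}

\begin{proof}
Set $K(\infty)=G(\infty)=0$. For $\lambda>0$, the definition of $\Phi$ gives
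\[
\chi(\lambda):=\max_{t\in[0,\tau]\cup\{\infty\}}\{K(t)-\lambda G(t)\}
=\max_p\{\Phi(p)-\lambda p\}=\int_0^1(\varphi-\lambda)_+ .
\]
Hence $\cV=2\int_0^\infty\chi$. Part (ii) follows from
$\chi(\lambda)\le\int(\Psi'-\lambda)_+$.

For (i), write $\{h\ge\lambda\}=[t(\lambda),\tau]$, with $t(\lambda)=\infty$ if the set is
empty. Then
\[
2\int\sigma h-\E h(C)^2=2\int_0^\infty\{K(t(\lambda))-\lambda G(t(\lambda))\}\,d\lambda\le\cV .
\]
The smallest maximizer $t_\lambda$ in the definition of $\chi(\lambda)$ is nondecreasing
in $\lambda$, because $G$ is nonincreasing. So
$h(t)=\int_0^{\bar\varphi}\I(t_\lambda\le t)\,d\lambda$ gives equality. Optimizing the
scale of $h$ gives the second expression.

For (iii), monotonicity of $h$ and $A=\E(c-f)_+$ give
\[
\int\sigma h\le Ah(\tau-a)+\E\{fh(C)\}\le\E\{h_*(C)h(C)\}.
\]
So the first objective in (i) is at most $\E h_*(C)^2$. This is attained, since
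$\int\sigma h_*=Ac+\E\{fh_*(C)\}=\E h_*(C)^2$.
\end{proof}

\section{Least Favorable Counting Processes}

An \emph{episode} is a pair $(W,y)$. Here $W\in[0,\tau]$ is an onset time, and $y\ge0$ is
a path that vanishes before $W$.

\begin{lemma}\label{l:lower}
Let $\nu$ be a finite measure on a jointly measurable family of episodes whose paths are
bounded by a constant $\bar y$. Suppose that $\int y(t)^2d\nu\le\sigma(t)^2$ for all $t$
and that $\int G(W)\,d\nu>0$. Put $H(t)=\nu(W\le t)$ and
\[
v=\Bigl\{\int K_y(0)\,d\nu\Bigr\}^2\Big/\int G(W)\,d\nu .
\]
(a) If every $y$ is nondecreasing, then $\pi_0\pi_1V^*\{\cM(\sigma)\}\ge v$.

(b) If $H\le k^2\sigma^2$ for a constant $k$, then
$\pi_0\pi_1V^*\{\cR(\sigma,\gamma)\}\ge v$ for every $\gamma\ge0$.
\end{lemma}

\begin{proof}
\emph{The family.} Fix $\delta>0$, $0<s_0<1/3$ and a large $L$. Let
$1-3s_0<\theta<1-s_0$. A subject has an episode drawn from the subprobability measure
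$\theta\nu/L^2$. Otherwise $W=\infty$ and $y=0$. There are no deaths, the episode is
independent of $X$, and
\[
N^*(t)=\lfloor Bt+Ly^\delta(t)\rfloor ,
\]
where $B=0$ in case (a) and $B=L\bar y/\delta$ in case (b). The function inside the floor
is continuous and nondecreasing and starts at zero. So $N^*$ is a bounded counting process
with unit jumps, and $b\equiv0$.

By Jensen's inequality and monotonicity of $\sigma$,
$\E\{Ly^\delta(t)\}^2\le\theta\sigma(t)^2$. In case (a) this gives
$\E N^*(t)^2\le\sigma(t)^2$. In both cases
\begin{equation}\label{e:round}
|N^*(t)-\lfloor Bt\rfloor-Ly^\delta(t)|\le\I(W\le t).
\end{equation}
So in case (b) the standard deviation of $N^*(t)$ is at most
$\sqrt\theta(1+k/L)\sigma(t)$, which is at most $\sigma(t)$ for large $L$. The AUC is
affine in $\theta$. By \eqref{e:round}, its slope $\dot U$ satisfies
\[
L\dot U=\int K_y(0)\,d\nu+O(\delta)+O(1/L).
\]

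\emph{Information.} The observed count is a function of $C$, the indicator $\I(W\le C)$,
and the episode on the event $W\le C$. Reveal all three to the estimator. Given $C$, the
indicator is Bernoulli with mean $\theta H(C)/L^2$. Given $C$ and $W\le C$, the law of the
episode is free of $\theta$. Since $\E H(C)=\int G(W)\,d\nu$, the Fisher information per
subject is at most
\[
\bar J=\frac{\int G(W)\,d\nu}{(1-3s_0)\{L^2-H(\tau)\}} .
\]

\emph{Two arms.} For $|s|<s_0$, use $\theta=1-2s_0+\pi_0s$ in arm 1 and
$\theta=1-2s_0-\pi_1s$ in arm 0. Then $\Delta=s\dot U$. The law of the covariates and
assignments is free of $s$. With $n_j$ the arm sizes, the information about $s$ is at most
$(\pi_0^2\E n_1+\pi_1^2\E n_0)\bar J=n\{\pi_0\pi_1+o(1)\}\bar J$.

The van Trees inequality (Gill and Levit, 1995) states the following. For a smooth
one-parameter family and an absolutely continuous prior density vanishing at the
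endpoints, every estimator of $s$ has Bayes mean squared error at least the reciprocal of
the mean Fisher information plus the prior's information. With the prior
$s_0^{-1}\cos^2\{\pi s/(2s_0)\}$ we obtain $\pi_0\pi_1V^*\ge\dot U^2/\bar J$. Let
$L\to\infty$ and then $\delta,s_0\to0$.
\end{proof}

\section{Proof of Theorem~\ref{t:exact} in the Main Text}

\subsection{Lower Bound}

Let $h$ be a maximizer in Lemma~\ref{l:dual}(i). Take $t'<\tau$ with $\sigma(t')>0$ and
$\eta>0$, and put $\tilde h(t)=\{h(t)+\eta\}\I(t\ge t')$. Apply Lemma~\ref{l:lower}(b) with
\[
H=\tilde h^2,\qquad y(t)=\I(t\ge W)\,\sigma(t)/\tilde h(t).
\]
Its hypotheses hold, and $v=(\int\sigma\tilde h)^2/\E\tilde h(C)^2$. As
$t'\downarrow\inf\{t:\sigma(t)>0\}$ and $\eta\downarrow0$, we get $\liminf v\ge\cV$.

\subsection{Upper Bound}

Fix $M$. All bounds below are uniform over $\cR(\sigma,\gamma)_M$. The estimator is
bounded. By (C2), the event that $m<\pi_jn/2$ in some arm has probability $O(n^{-2})$, so
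we may restrict all expectations to its complement.

The intervals $J_k$ partition $(0,\tau]$. Since $\hat\Phi(k/m)\ge K(C_{(k+1)})$, we have
$t_k\le C_{(k+1)}$. Thus every subject except the first is followed throughout the assigned
interval. With $u_k=\int_{J_k}(b_j-\hat b_j)$,
\[
\tilde U_j-U_j=\beta_j^T\bar X+E_j+F_j-O_j,\qquad
E_j=\sum_k\int_{J_k}\varepsilon_{j,(k)},\qquad
F_j=\sum_ku_k^T(X_{(k)}-\bar X),
\]
where $0\le O_j\le M(\tau-C_{(1)})$. The first term cancels between the arms.

\emph{Step 1: the intervals.} We may order the subjects by their uniforms
$\xi_{(1)}<\dots<\xi_{(m)}$. Put $\xi_{(m+1)}=1$ and
\[
\Lambda=\max_{1\le k\le m}m\xi_{(k+1)}/k,\qquad
\eta=\max_{1\le k\le m}|\xi_{(k+1)}-k/m| .
\]
The sequence $\xi_{(k)}/k$ is a martingale as $k$ decreases, so Doob's inequality gives
$\E\Lambda^4=O(1)$. Also $\eta\le1$ and $\eta\to0$ in probability. From
$K(C_{(k+1)})\le\Phi(\xi_{(k+1)})$ we get $\hat\Phi\le\Phi+\bar\varphi\eta$ and
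$\hat\varphi:=\hat\Phi'\le\bar\varphi\Lambda$.

Put $x_k=\int_{J_k}\sigma=\hat\Phi(k/m)-\hat\Phi\{(k-1)/m\}$. The two majorants agree at
$0$ and $1$, and $\hat\varphi+\varphi$ is nonnegative and nonincreasing. Integration by
parts gives
\begin{equation}\label{e:xk}
m\sum_kx_k^2=\int_0^1\hat\varphi^2
=\cV+\int_0^1(\hat\varphi+\varphi)\,d(\hat\Phi-\Phi)
\le\cV+\bar\varphi^2(1+\Lambda)\eta .
\end{equation}
Moreover $\tau-C_{(1)}\le\xi_{(1)}/g_0$, so $n\E O_j^2\to0$.

\emph{Step 2: the main term.} The stratum indicators are affine in $X$, so
$\E\{\varepsilon_j(t)\mid Z\}=0$. Given all strata, assignments and uniforms, the summands
of $E_0$ and $E_1$ are therefore independent with mean zero. For a fixed interval $J$,
Minkowski's inequality gives $\E(\int_J\varepsilon_j)^2\le(\int_J\sigma)^2$.

The ordering of the $m$ subjects is a uniform random permutation. It is independent of the
sorted uniforms, the subjects set aside, and all covariates and outcomes. Let $\omega$ be
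the maximum over $z$ of the proportion of the $m$ subjects in stratum $z$, divided by
$\PP(Z=z)$. Averaging over the permutation gives $\E E_j^2\le\E(\omega\sum_kx_k^2)$. By
(C2), $\omega$ and $n/m$ are bounded and converge in probability to $1$ and $1/\pi_j$.
With \eqref{e:xk},
\[
\limsup_n n\,\E(E_1-E_0)^2\le\cV\Bigl(\frac1{\pi_1}+\frac1{\pi_0}\Bigr)
=\frac{\cV}{\pi_0\pi_1}.
\]

\emph{Step 3: the estimated slopes.} Fix $t<\tau$. The number of subjects used for
$\hat b_j(t)$ diverges, and their stratum proportions converge to $\PP(Z=z)$, in
probability. Given the strata, assignments and follow-up times, their data are independent
and bounded. Chebyshev's inequality shows that their sample moments, and hence the least
squares slope, are consistent uniformly in $P$. The projection does not increase the
distance to $b_j(t)$. By dominated convergence, $\Omega=\int_0^\tau|b_j-\hat b_j|$
satisfies $\E\Omega^4\to0$.

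Let $\bar X_j$ be the covariate mean of the $m$ subjects. Then
\[
F_j=\sum_ku_k^T(X_{(k)}-\bar X_j)+\Bigl(\sum_ku_k\Bigr)^T(\bar X_j-\bar X).
\]
Under the random permutation, the first sum has mean zero and variance
$O(\sum_k|u_k|^2)$, by the formula for sampling without replacement. Since
$|u_k|\le2\sqrt\gamma\,x_k\le2\sqrt\gamma\,\bar\varphi\Lambda/m$ and
$\sum_k|u_k|\le\Omega$, its second moment is $O\{\E(\Lambda\Omega)/n\}=o(1/n)$.

For the second term, write
\[
\I(I_i=j)X_i=\I(I_i=j)\{X_i-\E(X_i\mid Z_i)\}
+\{\I(I_i=j)-\pi_j\}\E(X_i\mid Z_i)+\pi_j\E(X_i\mid Z_i).
\]
Summed over subjects, each of the three terms has fourth moment $O(n^2)$. For the middle
term this is (C2), and the others are sums of bounded, centered, (conditionally)
independent variables. So $\E|\bar X_j-\bar X|^4=O(n^{-2})$, and the Cauchy--Schwarz
inequality gives $n\E F_j^2\to0$. \qed

\section{Proof of Theorem~\ref{t:ratio} in the Main Text}

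\subsection{Upper Bounds}

With $\beta_0=\beta_1=\beta$, the quantity $\pi_0\pi_1V_{CL}$ is a weighted average of
$\E\psi_0^2-|\beta|^2$ and $\E\psi_1^2-|\beta|^2$. By Theorem~\ref{t:exact}, it suffices to
compare one of these with $\cV$. Note that $\Var N^*(t)\le(1+\gamma)\sigma(t)^2$ and
$w\sigma\le K$.

(a) The standard deviation of $\rho_{N^*}(t)$ is at most
$\sqrt{1+\gamma}\,(K+w\sigma)\le2\sqrt{1+\gamma}\,K$. Lemma~\ref{l:var}, the bound
$K\le\Phi\circ G$ and \eqref{e:hardy} give
\[
\E\psi^2\le(1+\gamma)\Bigl\{\Phi(1)^2+4\int_0^1\frac{\Phi(p)^2}{p^2}dp\Bigr\}
\le16(1+\gamma)\cV .
\]

(b) If $G$ is concave, then $\ell$ is nonincreasing, so $\E\psi^2\le(1+\gamma)Q(\sigma)$ by
Lemma~\ref{l:var}. Since $0\le\rho_\sigma\le K$,
\begin{equation}\label{e:cohen}
Q(\sigma)\le\Phi(1)^2+\int_0^1\frac{\Phi(p)^2}{p^2}dp\le4\cV .
\end{equation}

(c) The residual process is uncorrelated with $X$. Summing over the coordinates $b^{(l)}$
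of $b$, Lemma~\ref{l:var} and \eqref{e:Lunif} give
\[
\E\psi^2-|\beta|^2\le\E Q(\varepsilon)+\sum_lQ_0(b^{(l)})\le\E(A+f)^2+\gamma\E f^2 .
\]
It remains to show that
\begin{equation}\label{e:kappa}
\E(A+f)^2+\gamma\E f^2\le\kappa(\gamma)\,\E\max(f,c)^2 .
\end{equation}
On the event $f<c$, replace $f$ by a variable with values in $\{0,c\}$ and conditional mean
$f$. This preserves $A=\E(c-f)_+$ and the right side, and it does not decrease the left
side. Now put $p=\PP(f>0)$, $u=c\sqrt{1-p}$ and $z=(\E f^2)^{1/2}$. Then $A=c(1-p)$,
$\E\max(f,c)^2=u^2+z^2$ and $\E f\le\sqrt p\,z$. The left side of \eqref{e:kappa} is at most
\[
(1-p)u^2+2\sqrt{p(1-p)}\,uz+(1+\gamma)z^2 .
\]
The number $e=\kappa(\gamma)-1-\gamma$ lies in $(0,1/3]$ and satisfies
$4e(e+\gamma)=(1-e)^2$. Subtracting the last display from $\kappa(\gamma)(u^2+z^2)$ leaves
\begin{equation}\label{e:squares}
\frac1e\Bigl[\bigl\{ez-\sqrt{p(1-p)}\,u\bigr\}^2+\Bigl(p-\frac{1-e}2\Bigr)^2u^2\Bigr]\ge0 .
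\end{equation}

\subsection{Sharpness}\label{s:sharp}

Let $x$ and $y$ be paths with countably many discontinuities and $|x|,|y|\le\sigma$. Let
$\zeta$ be an independent random sign and $X^{(1)}$ the first covariate. In both arms take
no deaths and
\[
N^*(t)=\bigl\lfloor Bt+L\{x^\delta(t)\zeta+\sqrt\gamma\,y^\delta(t)X^{(1)}\}\bigr\rfloor,
\]
with $B$ large enough that the function inside the floor is nondecreasing. Rounding changes
$b(t)$ and the residual standard deviation by at most one, and $b\equiv0$ if $\gamma=0$. So
the law lies in $\cR(L\sigma+k,\gamma)$ for a constant $k$ depending only on $\gamma$. As
$L\to\infty$, Lemmas~\ref{l:var} and~\ref{l:dual} give
\[
\pi_0\pi_1V_{CL}/L^2\to Q(x^\delta)+\gamma Q_0(y^\delta),\qquad
\cV(L\sigma+k,G)/L^2\to\cV(\sigma,G).
\]
Letting $\delta\to0$, the supremum of $\cF$ over envelopes, for this $G$, is at least
\begin{equation}\label{e:test}
\{Q(x)+\gamma Q_0(y)\}/\cV(\sigma,G).
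\end{equation}

(a) Take $\tau=1$, $\sigma\equiv1$, $1/2<q<1$ and $G_0=\max(w^{1/q},\eta)$ with $0<\eta<1$.
For an integer $k\ge2$, call $[i/k-k^{-2},i/k]$, $1\le i\le k$, the short intervals. Let
$s_k$ be continuous, rise linearly from $(i-1)/k$ to $i/k$ on the $i$th short interval, and
be constant elsewhere. Then $t-1/k\le s_k(t)\le t$.

Put $G=G_0\circ s_k$. It satisfies (C1) and $K=w\le G^q$, so $\cV\le q^2/(2q-1)$ by
Lemma~\ref{l:dual}(ii). Let $x=y$ equal $-1$ on the short intervals and $1$ elsewhere. The
short intervals carry $dG$, and on them
$\rho_x(t)\ge2w(t)-2/k\ge2w\{s_k(t)\}-4/k$. Hence, as $k\to\infty$,
\[
Q_0(x)\ge\int(2w-4/k)_+^2\,d(1/G_0)\to4\int_\eta^1p^{2q-2}dp .
\]
As $\eta\to0$, the resulting lower bound on \eqref{e:test} tends to $4(1+\gamma)/q^2$. Let
$q\downarrow1/2$.

(b) Take $\tau=1$, $G=w^\alpha$ with $0<\alpha<1$, and $1/2<q<1$. Let
$x=y=\sigma=\min(k,w^{q\alpha-1})$. Then $K\le G^q/(q\alpha)$, and
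$\rho_\sigma\to(1-q\alpha)G^q/(q\alpha)$ pointwise as $k\to\infty$. Lemma~\ref{l:dual}(ii)
and Fatou's lemma give
\[
\cV\le\frac{q^2}{(q\alpha)^2(2q-1)},\qquad
\liminf_{k\to\infty}Q_0(\sigma)\ge\frac{(1-q\alpha)^2}{(q\alpha)^2(2q-1)} .
\]
So $\liminf_k Q_0(\sigma)/\cV\ge(1-q\alpha)^2/q^2$, which tends to $4$ as $\alpha\downarrow0$
and $q\downarrow1/2$.

(c) Take $a=1$, $\tau>2$ and $p=(1-e)/2$. Let $\sigma=(1-p)/(\tau-1)$ on $[0,\tau-p)$ and
$\sigma=(1-p)/e$ on $[\tau-p,\tau]$. Put $x=\sigma$. Let $y$ equal $\sigma$ and $-\sigma$ on
the two halves of $[\tau-p,\tau]$, and zero elsewhere. Then $A=1-p$. As $\tau\to\infty$, we
have $c\to1$, and $f$ converges to a variable equal to $(1-p)/e$ with probability $p$ and to
zero otherwise. The numerator of \eqref{e:test} converges to the left side of
\eqref{e:kappa} for this limit. There $\E f=\sqrt p\,z$, and both squares in
\eqref{e:squares} vanish. So \eqref{e:test} tends to $\kappa(\gamma)$. \qed

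\section{Proofs of Proposition~\ref{p:unif} and Theorem~\ref{t:four} in the Main Text}

Lemma~\ref{l:var} and \eqref{e:VCL} give
\begin{equation}\label{e:unc}
\pi_0\pi_1V_{CL}(P)\le\max_j\E Q(N_j^*).
\end{equation}
Next, let $N^*=\lfloor L\sigma^\delta\rfloor$ with probability $L^{-2}$ and $N^*=0$
otherwise, in both arms, independently of $X$ and with no deaths. This law is in
$\cM(\sigma)$, and
$\pi_0\pi_1V_{CL}=L^{-2}(1-L^{-2})Q(\lfloor L\sigma^\delta\rfloor)$. Let $L\to\infty$ and
then $\delta\to0$. Together with $\cM(\sigma)\subset\cR(\sigma,1)$ and
Theorem~\ref{t:exact}, this gives
\begin{equation}\label{e:sandwich}
\pi_0\pi_1\bar V\{\cM(\sigma)\}\ge Q(\sigma),\qquad
\pi_0\pi_1V^*\{\cM(\sigma)\}\le\cV .
\end{equation}

\subsection{Proposition~\ref{p:unif}}

Under uniform accrual $\ell$ is nonincreasing. By \eqref{e:unc} and Lemma~\ref{l:var}, the
first inequality in \eqref{e:sandwich} is an equality.

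For the second, let $g=\min(\sigma/c,1/a)$ if $c>0$, and $g=1/a$ if $c=0$. This function is
bounded and nondecreasing. It satisfies $gh_*=\sigma$, because $c>a\sigma(\tau-a)$ when
$A>0$ and $\sigma=0$ on $[0,\tau-a)$ when $A=0$. Lemma~\ref{l:lower}(a) with $H=h_*^2$ and
$y(t)=g(t)\I(t\ge W)$ gives $v=(\int\sigma h_*)^2/\E h_*(C)^2=\cV$. The two formulas now
follow from \eqref{e:Lunif} and Lemma~\ref{l:dual}(iii).

Let $\tau=2$, $a=1$ and $\sigma(t)/t$ be nonincreasing. By homogeneity, assume $K(0)=2$. Then
$\sigma(2)\le K(0)$, so $c=2$ and $\cV=4$. On $[1,2]$ put $g_1(t)=A+\sigma(t)$ and
$g_2(t)=1/2+t$. Both have mean $2$ under the law of $C$. For $1\le s<t$, the bounds
$\sigma(t)\le t\sigma(s)/s$ and $A\ge\sigma(1)/2\ge\sigma(s)/(2s)$ give
\[
g_1(s)g_2(t)-g_1(t)g_2(s)\ge(t-s)\{A-\sigma(s)/(2s)\}\ge0 .
\]
So $g_1-g_2$ has mean zero and changes sign at most once, from positive to negative. Since
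$g_1+g_2$ is increasing, $\E g_1(C)^2\le\E g_2(C)^2=49/12$. Equality holds for
$\sigma(t)=t$. \qed

\subsection{Theorem~\ref{t:four}}

(a) Let $N^*$ be any counting process with $\E N^*(t)^2\le\sigma(t)^2$ and $\E Q(N^*)>0$. By
\eqref{e:unc}, it suffices to show that $\pi_0\pi_1V^*\{\cM(\sigma)\}\ge\E Q(N^*)/4$.

Put $x=N^*\wedge k$ if the area under this path is at least $1/k$, and $x=0$ otherwise.
Since $\cL_x(t)=\int_{(0,t]}\ell\,dx$, monotone convergence gives
$\E Q(x)\uparrow\E Q(N^*)$ as $k\to\infty$. For each nonzero path $x$ define
\[
h_x(t)=\E_C\{\cL_x(C)\mid C\ge t\}\quad(t<\tau),\qquad h_x(\tau)=h_x(\tau-),
\]
where $\E_C$ averages over $C$ only. Because $\cL_x$ is nondecreasing, $h_x$ is
nondecreasing. It is continuous, and $1/k\le K_x(0)=h_x(0)\le h_x\le k/g_0$. Moreover,
$h_x(C)$ is the average of $\cL_x\circ G^{-1}$ over $(0,\xi)$. So \eqref{e:hardy} gives
$\E_Ch_x(C)^2\le4Q(x)$.

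Let $\nu_x$ be the measure on onset times with $\nu_x(W\le t)=h_x(t)^2$. Attach to $W$ the
nondecreasing path
\[
y(t)=\int_{(0,t]}\frac{\I(W\le u)}{h_x(u)}\,dx(u)\le k^2 .
\]
For each $u$, the integrand has norm one in $L^2(\nu_x)$. Minkowski's inequality gives
$\int y(t)^2d\nu_x\le x(t)^2$. By Fubini's theorem,
\begin{align*}
\int K_y(0)\,d\nu_x&=\int wh_x\,dx
=\int\ell(u)\,\E_C\{\cL_x(C)\I(C\ge u)\}\,dx(u)=Q(x),\\
\int G(W)\,d\nu_x&=\E_Ch_x(C)^2\le4Q(x).
\end{align*}
Let $\nu$ be the mixture of these episode measures over the law of $x$, with the zero
measure for $x=0$. Lemma~\ref{l:lower}(a) applies and gives $v\ge\E Q(x)/4$. Let
$k\to\infty$.

(b) This follows from Proposition~\ref{p:unif} and \eqref{e:kappa}, since $\kappa(0)=4/3$.

(c) Here $\tau\le\ell\le1/g_0$ on $[0,\tau)$, and $G(\tau)=0$. With all integrals over
$(0,\tau)$, a counting path satisfies
\[
Q(x)=\iint\ell(s)\ell(t)G(s\vee t)\,dx(s)\,dx(t)
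\le\iint(\ell^2G)(s\vee t)\,dx(s)\,dx(t)=\int\ell^2G\,d(x^2).
\]
So $\E Q(N^*)\le\int\ell^2G\,dm_2$, where $m_2(t)=\E N^*(t)^2$. Apply
Lemma~\ref{l:lower}(a) with $dH=\ell^2dm_2$ on $(0,\tau)$ and $y(t)=\I(t\ge W)/\ell(W)$.
Then $\int y(t)^2d\nu\le m_2(t)\le\sigma(t)^2$. Both $\int K_y(0)\,d\nu$ and
$\int G(W)\,d\nu$ equal $\int\ell^2G\,dm_2$. Hence $v\ge\E Q(N^*)$, and \eqref{e:unc}
completes the argument.

Finally, \eqref{e:sandwich} gives $\cF\{\cM(\sigma)\}\ge Q(\sigma)/\cV$. In examples (b) and
(c) of Section~\ref{s:sharp} with $\gamma=0$, this ratio approaches $4$ and $4/3$,
respectively. So both constants are sharp. \qed

\end{document}
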